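# Sample-Optimal FID Estimation by Linear Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathrm{FID}_\infty$ estimator debiases the Fréchet Inception Distance (FID) by fitting a line in $1/n$ to plug-in scores. For $d$-dimensional Gaussians with a known reference, Chen, Li, Tian and Zhu showed that it needs $d^{3/2}$ samples, and that no extrapolation of fixed order attains the optimal $d/\epsilon^2$. We show that this loss is caused by using the reference exactly.

1. We compute the expected cross term of the plug-in estimator to relative error $O(1/n)$, for all covariances and all pairs of sample sizes. When the sizes are equal and exceed $d$, the resulting bias curve is a line.
2. Consequently, $\mathrm{FID}_\infty$ is sample-optimal once the reference is *replaced by a sample of matching size*. Two calls to the standard FID routine suffice, even for an unknown reference and for a class of non-Gaussian features.
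3. With the exact reference, the best extrapolation from disjoint batches of size at least $d$, over all orders and weights, needs $\Theta\big(\frac d{\epsilon^2}+\frac{d\log^2d}{\log(2+\epsilon\log d)}\big)$ samples. A half-derivative of the entire learning curve removes the second term.

## 1 Introduction

Let $P,Q$ be distributions on $\mathbb R^d$ with means $\mu,\nu$ and covariances $A,B$. Their FID [HRU+17] is
$$D:=\|\mu-\nu\|^2+\operatorname{Tr}A+\operatorname{Tr}B-2T,\qquad T:=\operatorname{Tr}\big(A^{1/2}BA^{1/2}\big)^{1/2}.$$
Here $P$ describes reference images and $Q$ describes the output of a generative model. Substituting sample moments overestimates $D$. A popular remedy, $\mathrm{FID}_\infty$ [CF20], computes this plug-in score at several sample sizes $n$ and extrapolates linearly to $1/n=0$.

Chen, Li, Tian and Zhu [CLTZ26] analyzed this remedy for Gaussians. Extrapolation of order $k$ leaves a bias of order $d^{k+2}/n^{k+1}$, so every fixed order misses the optimal sample complexity $\Theta(d/\epsilon^2)$. They reached the optimum with a different algorithm, Relative Taylor Debiasing (RTD), which estimates logarithmically many multilinear forms.

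Both papers vary the number of generated samples while keeping the reference statistics as accurate as possible. This keeps the bias small, but what extrapolation needs is a bias of predictable shape. We therefore ask:

> *Is the exact reference the right one to extrapolate against?*

### 1.1 Our results

The answer is no. Each generated batch should be compared with a reference batch of the same size, simulated from the known statistics if necessary. We call this a *matched* reference.

1. The expected plug-in score is an explicit integral transform of one spectral profile (Theorem 1). There is no restriction on the dimension, rank or condition number.
2. Matched $\mathrm{FID}_\infty$ has error $O(\sqrt{D/N}+d/N)$ from $N\gtrsim d$ samples (Theorem 2). It is sample-optimal and runs in time $O(d^\omega/\epsilon^2)$, compared with $O(d^{\omega+\gamma}/\epsilon^{2+\gamma})$ for RTD. Enlarging the reference batches by any fixed factor destroys this guarantee (Proposition 1).
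3. For the exact reference, we find the best sample complexity of disjoint-batch extrapolation when the order may grow (Theorem 3). Nested batches of all sizes recover the optimal rate (Theorem 4).
4. Matched $\mathrm{FID}_\infty$ remains sample-optimal whenever quadratic forms of the whitened features concentrate (Theorem 5).

| Method | Reference | Samples for error $\epsilon$ | Plug-in calls |
|---|---|---|---|
| Fixed order $k$ [CLTZ26] | exact | $d/\epsilon^2+d(d/\epsilon)^{1/(k+1)}$ | $k+1$ |
| RTD [CLTZ26] | exact | $d/\epsilon^2$ | not an extrapolation |
| Best batch rule (Theorem 3) | exact | $d/\epsilon^2+d\log^2d/\log(2+\epsilon\log d)$ | $O(1/\epsilon+\log d)$ |
| Half-derivative (Theorem 4) | exact | $d/\epsilon^2$ | $N-1$ |
| $\mathrm{FID}_\infty$ (Theorem 2) | matched | $d/\epsilon^2$ | $2$ |

Our results are theoretical. We do not test whether Inception features satisfy the hypothesis of Theorem 5.

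### 1.2 Our techniques

**Two square roots make a line.** We write $T=\int\rho(s)\,ds$, where $s\in(0,d)$ is an effective dimension. Sampling one side with $m$ degrees of freedom multiplies the integrand by $\sqrt{1-s/m}$. Every Taylor coefficient of this factor is nonzero, which explains the failure of fixed-order extrapolation. Sampling both sides equally multiplies the integrand by $1-s/m$.

**Characteristic polynomials.** We need this description to be accurate to $O(1)$ when $T\asymp m\asymp d$. We obtain this accuracy from the coefficients of $\det(I+\widehat A\widehat B/z^2)$. Their means are explicit, and their logarithms are controlled by Jensen's inequality.

**Limits of the exact reference.** Small bias forces the extrapolation weights to nearly annihilate $\Omega(\log d)$ powers of $1/m$. Small variance bounds their $\ell_1$ norm. A product of Chebyshev polynomials shows that these requirements conflict unless the total sample size is large.

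### 1.3 Related work

**FID estimation.** Tiomoko and Couillet [TC19] gave an asymptotically consistent random matrix estimator, whose formula simplifies at equal sample sizes. Odunlami [Odu26] constructed an exactly unbiased estimator for two unknown Gaussians. Its proved error bound is $O(\sqrt{d/n}+d^2/n)$ in our normalization. That work splits $T$ into $d$ components which complex Wishart sampling rescales by explicit factors. This is the closest precursor of Theorem 1, and it implies an analogue for complex Gaussian batches of size at least $d$. Neither work draws consequences for extrapolation.

**Random matrices.** The large-dimensional fidelity of two isotropic Wishart states of equal size, which is the case $A=B=I$ of our matched curve, was computed in [PPŻ16, KNR21]. The limiting form of Theorem 1 can be predicted from free multiplicative convolution. Expected characteristic polynomials are its finite counterpart [MSS22].

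**Extrapolation.** The two-call rule goes back to Quenouille's jackknife [Que49]. Koltchinskii [Kol24] analyzes combinations of plug-in estimators for smooth trace functionals. Chebyshev grids are a known way to control extrapolation weights [LKW19], and [CLTZ26] test them empirically.

## 2 Preliminaries

### 2.1 Notation

The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $C,c>0$ denote such constants. We write $e_j(M)$ for the sum of the $j\times j$ principal minors of $M$, and $(n)_j:=n(n-1)\cdots(n-j+1)$. Sums over $i<j$ start at $i=0$. *Isotropic* means mean zero and identity covariance. RMSE is root mean squared error. As in [CLTZ26], matrix multiplication and eigendecomposition cost $O(d^\omega)$.

### 2.2 Problem definition

A *batch of size $m$* consists of $m+1$ i.i.d. observations, so its unbiased sample covariance has $m$ degrees of freedom. Given independent batches of sizes $m_P,m_Q$, let $\widehat d_{m_P,m_Q}$ and $\widehat T$ be the plug-in versions of $D$ and $T$. The value $m_P=\infty$ means that $\mu,A$ are used exactly. Then
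$$\mathbb E\widehat d_{m_P,m_Q}=D+\frac{\operatorname{Tr}A}{m_P+1}+\frac{\operatorname{Tr}B}{m_Q+1}+2(T-\mathbb E\widehat T).\tag{1}$$

**Assumption 1.** $A,B\preceq I$ and $\|\mu-\nu\|\le1$. In particular, $T\le d$ and $D\le2d+1$.

**Problem 1.** Let $P,Q$ be Gaussians satisfying Assumption 1, with $P$ known. Using $N$ observations from $Q$, estimate $D$ with RMSE at most $\epsilon\in(0,1)$.

By [CLTZ26, Proposition 1] and Chebyshev's inequality, every estimator needs $N\gtrsim d/\epsilon^2$ when $\epsilon<1/16$.

### 2.3 Classical facts

**Fact 1** ([vdV65]; [Mui82, Chapter 3])**.** Let $W$ be the sample covariance of a batch of size $m$ from an isotropic law on $\mathbb R^j$. Then $\mathbb E\det W=\prod_{i<j}(1-i/m)$. If the law is Gaussian and $j\le m$, then $\det W$ is distributed as a product of independent variables $\chi^2_{m-i}/m$, $i<j$. Also, $\mathbb E\log\chi_k^2\ge\log k-2/k$.

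**Fact 2** ([Dar64])**.** A sum of independent Bernoulli variables with total mean $s$ is unimodal, with a mode at $\lfloor s\rfloor$ or $\lceil s\rceil$.

## 3 The Learning Curve of the Plug-In Estimator

Section 3.1 determines the mean of the plug-in estimator, and Section 3.2 bounds its variance. Throughout, $m:=\min(m_P,m_Q)<\infty$.

### 3.1 An integral formula for the mean

Let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of $A^{1/2}B^{1/2}$. We omit the trivial case $r=0$. The function
$$s(t):=\sum_{i=1}^r\frac{\sigma_i^2}{\sigma_i^2+t^2}$$
is a decreasing bijection from $(0,\infty)$ to $(0,r)$. Let $t(s)$ be its inverse. Define the *profile* $\rho(s):=\frac2\pi t(s)$, extended by zero for $s\ge r$. Since $\int s^kt(s)\,ds=\frac1{k+1}\int s(t)^{k+1}dt$,
$$\int\rho(s)\,ds=T,\qquad 2\int s\rho(s)\,ds=a:=\sum_{i,j=1}^r\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}\le\frac{dT}2.\tag{2}$$
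If every $\sigma_i$ equals $1$, then $\rho(s)=\frac2\pi\sqrt{(r-s)/s}$ on $(0,r)$.

**Theorem 1.** *Define*
$$\kappa(s):=\sqrt{\Big(1-\frac s{m_P}\Big)\Big(1-\frac s{m_Q}\Big)},\qquad\Gamma:=\int_0^m\kappa(s)\rho(s)\,ds.$$
*For all $P,Q$ with finite second moments, $\mathbb E\widehat T\le(1+C/m)\Gamma$. If $P,Q$ are Gaussian, then also $\mathbb E\widehat T\ge(1-C/m)\Gamma$.*

We prove this using two lemmas. Write $e_j:=e_j(AB)$ and $\widehat e_j:=e_j(\widehat A\widehat B)$, and let
$$\psi:=2\log\kappa,\qquad\Psi(s):=\int_0^s\psi,\qquad h(s):=\log\frac m{m-s},\qquad H_j:=\sum_{i<j}\frac1{m-i}.$$

**Lemma 1.** *If $j>\min(m,r)$, then $\widehat e_j=0$ almost surely. Otherwise $\mathbb E\widehat e_j=e_j\exp\sum_{i<j}\psi(i)$, and in the Gaussian case*
$$\mathbb E\log(\widehat e_j/e_j)\ge\Psi(j)-4H_j.\tag{3}$$

*Proof.* Write $\widehat B=B^{1/2}WB^{1/2}$, where $W$ is the sample covariance of an isotropic law. (On $\ker B$, add independent Gaussian coordinates.) Fix $M\succeq0$, and choose an orthonormal basis in which $B^{1/2}MB^{1/2}=\operatorname{diag}(\lambda)$. With $\lambda_S:=\prod_{i\in S}\lambda_i$,
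$$e_j(M\widehat B)=\sum_{|S|=j}\lambda_S\det W_S,\qquad e_j(MB)=\sum_{|S|=j}\lambda_S.$$
Fact 1 gives $\mathbb Ee_j(M\widehat B)=e_j(MB)\prod_{i<j}(1-i/m_Q)$. If $e_j(MB)>0$, concavity of the logarithm gives
$$\mathbb E\log\frac{e_j(M\widehat B)}{e_j(MB)}\ge\min_{|S|=j}\mathbb E\log\det W_S.\tag{4}$$
For Gaussians and $j\le m$, the right side is at least $\sum_{i<j}\log(1-i/m_Q)-2H_j$. Apply these statements conditionally with $M=\widehat A$, and then to the batch from $P$ with $M=B$. Finally, $\sum_{i<j}\psi(i)\ge\Psi(j)$ because $\psi$ decreases. ∎

The map $z(s):=t(s)\kappa(s)$ is a decreasing bijection from $(0,\min(m,r))$ to $(0,\infty)$. For $s$ in this domain, with $t=t(s)$ and $z=z(s)$, define
$$\widehat F(s):=\log\det\big(I+\widehat A\widehat B/z^2\big),\qquad L(s):=\log\det\big(I+AB/t^2\big)+\Psi(s)-s\psi(s).$$

**Lemma 2.** *We have $\mathbb E\widehat F(s)\le L(s)+2h(s)$. In the Gaussian case, $\mathbb E\widehat F(s)\ge L(s)-Ch(s)$.*

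*Proof.* Let $J$ be a sum of independent Bernoulli variables with means $\sigma_i^2/(\sigma_i^2+t^2)$. It has mean $s$, variance at most $s$, and law $p_j=e_jt^{-2j}/\det(I+AB/t^2)$. Since $z^2=t^2e^{\psi(s)}$,
$$\widehat F(s)-L(s)=\log\sum_{j\le\min(m,r)}p_j\frac{\widehat e_j}{e_j}\,e^{-\Psi(s)-(j-s)\psi(s)}.\tag{5}$$

*Upper bound.* Let $f(u):=\psi(u)-\psi(s)$. By Lemma 1, the factor multiplying $p_j$ in (5) has mean $\exp(\sum_{i<j}f(i)-\int_0^sf)$. The function $f$ decreases and vanishes at $s$, so the exponent is at most $f(0)\le2h(s)$. Jensen's inequality gives the claim.

*Lower bound.* Let $\Delta(j):=\Psi(s)+(j-s)\psi(s)-\Psi(j)$. From $0\le-\Psi''(u)\le2/(m-u)$ we obtain, for $0\le j\le m$,
$$0\le\Delta(j)\le2\Big[(m-j)\log\frac{m-j}{m-s}+j-s\Big]\le\frac{2(j-s)^2}{m-s}.\tag{6}$$
Let $\mathcal I$ be a set of integers not exceeding $m$, with $\mathbb P(J\in\mathcal I)>0$. Restrict the sum in (5) to $\mathcal I$, and apply concavity and (3):
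$$\mathbb E\widehat F(s)-L(s)\ge\log\mathbb P(J\in\mathcal I)-\mathbb E\big[\Delta(J)+4H_J\mid J\in\mathcal I\big].\tag{7}$$

If $s\le m/2$, take $\mathcal I=\{0,\dots,m\}$. Markov's inequality gives $\mathbb P(J\in\mathcal I)\ge1-s/m\ge\frac12$. Moreover, $H_j\le4j/m+16(j-s)^2/m$. Indeed, the first term suffices for $j\le3m/4$, and the second is at least $m$ otherwise. Thus the right side of (7) is at least $-Cs/m\ge-Ch(s)$.

If $s>m/2$, then $h(s)\ge\log2$. Put $x:=m-s$ and $b:=\lceil\sqrt x/2\rceil$. Let $\mathcal I$ be a window of $b$ consecutive integers with the largest probability. By Fact 2, we may take it to contain a mode equal to $\lfloor s\rfloor$ or $\lceil s\rceil$, so $|j-s|<b$ on $\mathcal I$. By Chebyshev's inequality, $|J-s|\le2\sqrt m$ with probability at least $\frac34$. This range is covered by $O(\sqrt{m/x})$ windows, so $-\log\mathbb P(J\in\mathcal I)\lesssim h(s)$. For $j\in\mathcal I$ there are two cases.

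- If $x>4$, then $b\le\sqrt x\le x/2$. Hence $j<m$, $\Delta(j)\le2$, and $H_j\le\log\frac m{m-j}\le h(s)+\log2$.
- If $x\le4$, then $b=1$ and $0\le m-j\le5$. The middle expression in (6) gives $\Delta(j)\le10h(s)+2$. Also, $H_j\le1+\log m\le3+h(s)$.

In both cases the right side of (7) is at least $-Ch(s)$. ∎

*Proof of Theorem 1.* We integrate Lemma 2 over $z\in(0,\infty)$. Since $\int_0^\infty\log(1+\sigma^2/z^2)\,dz=\pi\sigma$, we have $\int\widehat F\,dz=\pi\widehat T$. Next, $L(0+)=0$ and
$$L'(s)=-2s\,t'/t-s\psi'=-2s\,z'/z.$$
Tonelli's theorem therefore gives $\int L\,dz=2\int s\,dz=2\int z\,ds=\pi\Gamma$. Similarly,
$$\int h\,dz=\int z(s)h'(s)\,ds=\frac\pi2\int_0^m\frac{\kappa(s)\rho(s)}{m-s}\,ds.$$
The range $s\le m/2$ contributes at most $2\Gamma/m$ to the last integral. On the remaining range, $\kappa(s)\le\sqrt{1-s/m}$ and $\rho(s)\le\rho(m/2)$, so the contribution is at most $\sqrt2\rho(m/2)$. Since $\Gamma\ge\frac m4\rho(m/2)$, we conclude that $\int h\,dz\lesssim\Gamma/m$. ∎

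### 3.2 The variance

The next bound adapts the Poincaré argument of [CLTZ26, Theorem 1].

**Lemma 3.** *For Gaussians under Assumption 1, $\operatorname{Var}\widehat d_{m_P,m_Q}\lesssim D/m+d^2/m^2$.*

*Proof.* Write $\widehat\nu=\nu+B^{1/2}g/\sqrt{m_Q+1}$ and $\widehat B=UU^\top$ with $U=B^{1/2}G/\sqrt{m_Q}$, where $(g,G)$ is standard Gaussian. Do the same for $P$. The squared $W_2$ distance between two such fitted Gaussians is at most $\|\widehat\nu-\widehat\nu'\|^2+\|U-U'\|_F^2$. By the triangle inequality for $W_2$, the variable $\widehat d^{\,1/2}$ is a $\sqrt{2/m}$-Lipschitz function of the Gaussian inputs. The Poincaré inequality gives $\operatorname{Var}\widehat d\le8\,\mathbb E\widehat d/m$.

Since $\kappa(s)\ge1-s/m$, (2) gives $T-\Gamma\le a/(2m)$. Hence $\mathbb E\widehat d\le D+O(d^2/m)$ by (1) and Theorem 1. ∎

## 4 Extrapolation with a Matched Reference

We first show that matched linear extrapolation is optimal, and then that a larger reference breaks it.

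### 4.1 Two calls suffice

**Theorem 2.** *For Gaussians under Assumption 1 and every $m\ge d$,*
$$\mathbb E\widehat d_{m,m}=D+\frac am+O\Big(\frac dm\Big).\tag{8}$$
*The estimator $\widehat D:=2\widehat d_{2m,2m}-\widehat d_{m,m}$ has RMSE $O(\sqrt{D/m}+d/m)$, whether its two calls use disjoint or nested batches. It solves Problem 1 with $N=O(d/\epsilon^2)$ in time $O(d^\omega/\epsilon^2)$.*

*Proof.* Here $\kappa(s)=1-s/m$ on the whole support of $\rho$, so $\Gamma=T-a/(2m)$ by (2). Theorem 1 and (1) give (8). The term $a/m$ cancels in $\widehat D$, leaving bias $O(d/m)$. Lemma 3 and the triangle inequality in $L^2$ bound the standard deviation. Since $D\le2d+1$, we may take $m=\lceil Cd/\epsilon^2\rceil$. Simulating the reference batches and computing the two scores costs $O(md^{\omega-1})$. ∎

**Remark 1.** The estimator uses $P$ only through samples, so it also solves the problem with both distributions unknown. By (2), we may replace $a/m$ in (8) by $a/(m+1)$. The proof therefore covers every first-order rule with fixed relative batch sizes, including the 15-point regression of [CF20].

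### 4.2 A larger reference fails

**Proposition 1.** *Fix $k\ge1$ and $\theta\in[0,1)$. Let $m_0,\dots,m_k\ge d$ be distinct, with $m_j/\theta\in\mathbb N\cup\{\infty\}$. Let $w_j$ be the Lagrange weights at $0$ for the nodes $1/m_j$. For Gaussians under Assumption 1,*
$$\mathbb E\sum_jw_j\widehat d_{m_j/\theta,\,m_j}-D=(-1)^k\mathcal B+O\Big(\sum_j|w_j|\frac d{m_j}\Big),$$
*where $\mathcal B\ge0$. If $A=B=I$, then $\mathcal B\gtrsim_k(1-\theta)^2d^{k+2}/\prod_jm_j$.*

*Proof.* The Stieltjes transform of the semicircle law on $[\theta,1]$ gives, for $0\le y\le1$,
$$1-\sqrt{(1-y)(1-\theta y)}=\frac{1+\theta}2y+\sum_{i\ge2}\beta_iy^i,\qquad\beta_i:=\frac1\pi\int_\theta^1u^{i-2}\sqrt{(1-u)(u-\theta)}\,du.$$
The sum $\sum_jw_jm_j^{-i}$ vanishes for $1\le i\le k$. For $i>k$ it equals $(-1)^k\eta_{i-k-1}/\prod_jm_j$, where $\eta_l>0$ is the complete homogeneous symmetric polynomial of degree $l$ in the nodes. By (1) and Theorem 1, the claim holds with
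$$\mathcal B=\frac2{\prod_jm_j}\sum_{i>k}\beta_i\,\eta_{i-k-1}\int s^i\rho(s)\,ds.$$
For $A=B=I$, keep only the term $i=k+1$. ∎

A weighted least-squares fit is a convex combination of interpolating fits, so its leading bias has the same sign. Thus the alternating errors $32.9,\,-14.1,\,1.9,\,-0.25$ in the isotropic experiment of [CLTZ26, Table 2] reflect a pattern common to all covariances.

## 5 Extrapolation with the Exact Reference

Section 5.1 optimizes over disjoint batches. Section 5.2 shows how to do better with nested batches of all sizes.

### 5.1 The best batch rule

A *batch rule* is an estimator $\sum_jw_j\widehat d_{\infty,m_j}$ computed on disjoint batches, with $m_j\ge d$ and deterministic weights summing to $1$. The sizes, the weights and their number may depend on $d$, $\epsilon$ and $P$. This includes the rules analyzed in [CLTZ26, Section 4], whose guarantees require $m_j\gtrsim_kd$.

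**Theorem 3.** *The smallest $N=\sum_j(m_j+1)$ for which a batch rule solves Problem 1 is*
$$\Theta\Big(\frac d{\epsilon^2}+\frac{d\log^2d}{\log(2+\epsilon\log d)}\Big).$$

*Proof of the upper bound.* Let $k:=\lceil C_0(1/\epsilon+\log d)\rceil$ for a large constant $C_0$, and let $R:=1+\frac12\log(2+\epsilon\log d)\le k$. For $0\le j\le k$, set
$$x_j:=\frac18\Big(\cosh\frac Rk-\cos\frac{\pi j}k\Big)\asymp\frac{R^2+j^2}{k^2},\qquad m_j:=\lceil d/x_j\rceil.$$
Then $x_j\le\frac13$ and $N\lesssim dk^2/R$, which is within the stated budget.

Let $w_j$ be the Lagrange weights at $0$ for the $x_j$. The points $\cos(\pi j/k)$ are the roots of $(y^2-1)\mathsf U_{k-1}(y)$, where $\mathsf U$ denotes Chebyshev polynomials of the second kind. The derivative at each root has modulus $k$ or $2k$. Hence
$$|w_j|\le\frac{\sinh(R/k)\sinh R}{8kx_j}\lesssim\frac{Re^R}{R^2+j^2}.$$
It follows that
$$\|w\|_1\lesssim e^R,\qquad\sum_j|w_j|x_j\lesssim\frac{Re^R}k,\qquad\sum_jw_j^2x_j\lesssim\frac{Re^{2R}}{k^2}.$$

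The function $b(x):=2\int(1-\sqrt{1-sx/d})\rho(s)\,ds$ vanishes at $0$ and has nonnegative Taylor coefficients with sum at most $2d$. Since $|d/m_j-x_j|\le x_j^2/d$, Theorem 1 and (1) give $\mathbb E\widehat d_{\infty,m_j}=D+b(x_j)+O(x_j)$. The weights cancel the terms of $b$ of degree at most $k$. By Lemma 3 and independence, the RMSE is $O(de^R3^{-k}+Re^R/k)$. Since $Re^R\le e^{2R}\lesssim\epsilon k/C_0$, this is at most $\epsilon$ for large $C_0$. ∎

*Proof of the lower bound.* Fix $P=\mathcal N(0,I)$ and $\nu=0$. Put $x_j:=d/m_j\le1$ and $\Lambda:=N/d$, so that $\sum_j1/x_j\le\Lambda$.

*Step 1: variance bounds the weights.* Take $B=I/4$ and $m\ge d$. With $G$ a standard Gaussian $d\times m$ matrix and $W=GG^\top/m$,
$$\widehat d_{\infty,m}=\|\widehat\nu\|^2+d+\tfrac14\operatorname{Tr}W-\operatorname{Tr}W^{1/2}.$$
Gaussian integration by parts and homogeneity give $\operatorname{Cov}(\widehat d_{\infty,m},\|G\|_F^2)=d/2-\mathbb E\operatorname{Tr}W^{1/2}$. Since $\mathbb E\operatorname{Tr}W=d$ and $\mathbb E\operatorname{Tr}W^2\le3d$, Hölder's inequality gives $\mathbb E\operatorname{Tr}W^{1/2}\ge d/\sqrt3$. As $\operatorname{Var}\|G\|_F^2=2dm$, we obtain $\operatorname{Var}\widehat d_{\infty,m}\gtrsim d/m$. Therefore $\sum_jw_j^2x_j\lesssim\epsilon^2$, and by Cauchy–Schwarz,
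$$1\le\|w\|_1\lesssim\epsilon\sqrt\Lambda.\tag{9}$$
This proves $N\gtrsim d/\epsilon^2$. For the second term we may assume that $d$ is large and $\Lambda\le\log^2d$.

*Step 2: bias bounds their moments.* Define
$$\phi(x):=\frac2\pi\int_0^1\sqrt{\frac{1-u}u}\,\big(1-\sqrt{1-ux}\big)\,du=\sum_{i\ge1}\alpha_ix^i.$$
Expanding the square root shows that $\alpha_i\asymp i^{-3}$ and $\sum_i\alpha_i\le1$. Thus $g(x):=\sum_jw_j\phi(xx_j)$ is holomorphic and bounded by $\|w\|_1$ in the unit disc.

If $B$ is a projection of rank $r$, Theorem 1 shows that the rule has bias $2rg(r/d)+O(\|w\|_1)$. This bias is at most $1$ in modulus, and $|g'|\le2\|w\|_1$ on $[0,\frac12]$. So $|g|\lesssim\|w\|_1/d$ on $[\frac14,\frac12]$. In the disc slit along this segment, the harmonic measure of the segment is bounded below on the circle $|x|=\frac34$. Subharmonicity of $\log|g|$ gives $|g|\lesssim\|w\|_1d^{-c}$ on that circle. By Cauchy's estimates,
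$$\Big|\sum_jw_jx_j^i\Big|\le C^i\|w\|_1d^{-c}\qquad(i\ge1).\tag{10}$$

*Step 3: a test polynomial.* Let $R:=\log(4\|w\|_1)$ and $\xi:=R/\Lambda$. At most $R$ nodes satisfy $x_j\le\xi$. For each of them, put $n_j:=\lceil x_j^{-1/2}\rceil$ and take the factor
$$\mathsf T_{n_j}\Big(1-\frac{2x}{x_j}\sin^2\frac\pi{4n_j}\Big),$$
where $\mathsf T_n$ is the Chebyshev polynomial of the first kind. This factor vanishes at $x_j$. If $\xi<1$, also take the factor
$$\mathsf T_n\Big(\frac{1+\xi-2x}{1-\xi}\Big)\Big/\mathsf T_n\Big(\frac{1+\xi}{1-\xi}\Big),\qquad n:=\lceil R/\sqrt\xi\rceil,$$
whose modulus on $[\xi,1]$ is at most $2e^{-R}$.

Each factor equals $1$ at $0$ and has modulus at most $1$ on $[0,1]$. By Cauchy–Schwarz, their product $q$ has degree $k\lesssim R+\sqrt{R\Lambda}$. Its coefficients are at most $C^k$ in modulus, as for every degree-$k$ polynomial bounded by $1$ on $[0,1]$. Using $\sum_jw_j=1$ and (10),
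$$\tfrac12\ge\Big|\sum_jw_jq(x_j)\Big|\ge1-C^k\|w\|_1d^{-c}.$$
By (9), $\|w\|_1\lesssim\epsilon\log d$. Hence $k\gtrsim\log d$ and $R\lesssim\log(2+\epsilon\log d)=o(\log d)$. It follows that $\Lambda\gtrsim\log^2d/R$. ∎

### 5.2 Inverting the learning curve

With the exact reference, Theorem 1 says that $\sqrt m\,\mathbb E\widehat T\approx\int\sqrt{(m-s)_+}\,\rho(s)\,ds$. The right side is an Abel transform. Its half-derivative in $m$ is the constant $\frac{\sqrt\pi}2T$ once $m\ge d$. A smoothed version of this derivative removes all orders of the bias at once.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. With $M:=N-1$, define
$$v(x):=\frac2\pi\int_0^\infty\frac{\chi''(x+u)}{\sqrt u}\,du,\qquad w_m:=\frac{\sqrt m}{M^{3/2}}\,v\Big(\frac mM\Big).$$

**Theorem 4.** *In the setting of Problem 1, let $M\ge2d$ and compute $\widehat d_{\infty,m}$ on the first $m+1$ observations. Then $\sum_{m=1}^Mw_m\widehat d_{\infty,m}$ has RMSE $O(\sqrt{D/N}+d/N)$.*

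*Proof.* For $0\le y\le\frac12$, Fubini's theorem and the beta integral give
$$\int_y^1v(x)\sqrt{x-y}\,dx=\int_y^1\chi''(u)(u-y)\,du=\chi(y)=1.$$
The function $v(x)\sqrt{(x-y)_+}$ has total variation $O(1)$ on $[0,1]$. Its Riemann sum at $y=s/M$ therefore satisfies
$$\sum_mw_m\sqrt{(1-s/m)_+}=1+O(1/M)\qquad(0\le s\le d).$$
In particular, $\sum_mw_m=1+O(1/M)$. Integrate the display against $\rho$, and apply (1) and Theorem 1. Since $\sum_m|w_m|/m\lesssim1/M$, the bias is $O(d/M)$. By Lemma 3 and the triangle inequality, the standard deviation is at most
$$C\sum_m|w_m|\Big(\sqrt{D/m}+d/m\Big)\lesssim\sqrt{D/M}+d/M.\qquad∎$$

## 6 Beyond Gaussian Features

The upper bound in Theorem 1 is distribution-free. We now extend the lower bound and the variance estimate under a standard condition from random matrix theory (cf. [BZ08]). In this section, constants may depend on the parameter $K$ below.

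**Assumption 2.** $Q$ is the law of $\nu+B^{1/2}y$, where $y$ is isotropic and $\operatorname{Var}(y^\top My)\le K\|M\|_F^2$ for all symmetric $M$. The same holds for $P$, possibly with a different law of $y$.

This holds if $y$ has independent coordinates with bounded fourth moments, or if it satisfies a Poincaré inequality with bounded constant.

**Theorem 5.** *Under Assumptions 1 and 2, if $m\ge Cd$, then (8) holds and $\operatorname{Var}\widehat d_{m,m}\lesssim d/m$. Hence $2\widehat d_{2m,2m}-\widehat d_{m,m}$ attains RMSE $\epsilon$ from $O(d/\epsilon^2)$ samples.*

We use the following lower tail bound. It applies to the vector $(1,y)$ and to its marginals.

**Fact 3** ([Oli16])**.** Let $x_i\in\mathbb R^p$ be i.i.d., with $\mathbb Ex_ix_i^\top=I$ and $\mathbb E\langle u,x_i\rangle^4=O(1)$ for unit vectors $u$. If $k\ge Cp$, then $\sum_{i=1}^kx_ix_i^\top\succeq\frac k2I$ with probability at least $1-2e^{-ck}$.

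**Lemma 4.** *Let $m\ge Cd$ and $n=m+1$. Let $W$ be the sample covariance of $y_1,\dots,y_n$, and let $\mathcal E$ be the event of Fact 3 for the $n$ vectors $(1,y_i)$. The compression $W_S$ of $W$ to any fixed subspace $S$ of dimension $j\ge1$ satisfies*
$$\mathbb E[\log\det W_S\mid\mathcal E]\ge\sum_{i<j}\log(1-i/m)-O(j/m).$$

*Proof.* Let $p:=j+1$ and $x_i:=(1,y_{i,S})\in\mathbb R^p$, continued to an infinite i.i.d. sequence. Define
$$\Sigma_k:=\sum_{i=1}^kx_ix_i^\top,\qquad G_k:=(I+\Sigma_k)^{-1},\qquad q_k:=x_{k+1}^\top G_kx_{k+1},\qquad u_k:=\mathbb Eq_k.$$
Fact 3 and $G_k\preceq I$ give $\mathbb E\|G_k\|_{\rm op}^4\lesssim k^{-4}$ for $k\ge m$. Now let $k\ge n$. Since $0\le\operatorname{Tr}G_{k-1}-\operatorname{Tr}G_k\le\|G_{k-1}\|_{\rm op}^2\|x_k\|^2$, the Efron–Stein inequality gives $\operatorname{Var}\operatorname{Tr}G_k\lesssim p^2/k^3$. By Assumption 2,
$$\operatorname{Var}q_k\lesssim\mathbb E\|G_k\|_F^2+\operatorname{Var}\operatorname{Tr}G_k\lesssim p/k^2.$$
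The Sherman–Morrison formula and exchangeability give
$$\mathbb E\frac{q_k}{1+q_k}=\frac{\mathbb E\operatorname{Tr}(\Sigma_{k+1}G_{k+1})}{k+1}\le\frac p{k+1}.$$
The second derivative of $q/(1+q)$ is at least $-2$, so $\frac{u_k}{1+u_k}\le\frac p{k+1}+\operatorname{Var}q_k$. Therefore
$$\mathbb E\log(1+q_k)\le\log(1+u_k)\le\log\frac{k+1}{k+1-p}+O(p/k^2).\tag{11}$$

Let $Y_k:=\log\det(I+\Sigma_k)-\log(k)_p$. By (11), $\mathbb EY_{k+1}\le\mathbb EY_k+O(p/k^2)$. The AM–GM and Jensen inequalities give $\mathbb E\log\det(I+\Sigma_k)\ge p\log(p/u_k)$, so (11) also implies $\liminf_k\mathbb EY_k\ge0$. Summing over $k\ge n$ yields $\mathbb EY_n\ge-O(p/n)$.

Since $Y_n\le2\operatorname{Tr}(I+\Sigma_n)/n$, Cauchy–Schwarz bounds $\mathbb E[Y_n\mathbb 1_{\mathcal E^c}]$ above by $Cp\,\mathbb P(\mathcal E^c)^{1/2}\lesssim p/n$. Hence $\mathbb E[Y_n\mid\mathcal E]\ge-O(p/n)$. On $\mathcal E$, we have $\log\det\Sigma_n\ge\log\det(I+\Sigma_n)-2p/n$. Finally, $\det\Sigma_n=nm^j\det W_S$ and $(n)_p=n(m)_j$. ∎

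*Proof of Theorem 5.* For the mean, condition each batch on its event $\mathcal E$. The batches remain independent. Inserting Lemma 4 into (4) proves (3) conditionally, with $O(j/m)$ in place of $4H_j$. Since $s<d\le m/2$, only the case $s\le m/2$ of Lemma 2 is needed. Integrating as in Theorem 1 shows that the conditional mean of $\widehat T$ is at least $(1-C/m)\Gamma$. As $\widehat T\ge0$ and the events fail with probability $O(1/m)$, the same holds unconditionally. Together with the upper bound in Theorem 1, this proves (8).

For the variance, Assumption 2 gives $\mathbb E\|y\|^4\lesssim d^2$, and the sample mean of the $y_i$ has fourth moment $O(d^2/m^2)$. The mean and trace terms of $\widehat d_{m,m}$ therefore have variance $O(d/m)$. Also, $\mathbb E\|\widehat A\|_F^2\lesssim d$.

It remains to treat $\widehat T$. Condition on everything except one whitened observation $y$ from $Q$. Let $\bar y$ and $V$ be the mean and centered scatter matrix of the other $m$, so that
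$$W=\frac Vm+\frac{(y-\bar y)(y-\bar y)^\top}{m+1}.$$
With $M:=B^{1/2}\widehat AB^{1/2}$, the matrix determinant lemma gives
$$\widehat T=T'+\frac1\pi\int_0^\infty\log\big(1+(y-\bar y)^\top R_z(y-\bar y)\big)\,dz,$$
where $T'$ does not depend on $y$ and
$$R_z:=\frac1{m+1}M^{1/2}\big(z^2I+M^{1/2}VM^{1/2}/m\big)^{-1}M^{1/2}.$$

If $V\succeq\frac m2I$, then $\|R_z\|_F\le m^{-1}\min(2\sqrt d,\|\widehat A\|_F/z^2)$. The map $q\mapsto\log(1+q)$ is $1$-Lipschitz on $[0,\infty)$. Assumption 2 and Minkowski's inequality thus bound the conditional standard deviation of $\widehat T$ by
$$C(1+\|\bar y\|)(\sqrt d+\|\widehat A\|_F)/m,$$
whose square has mean $O(d/m^2)$.

By Fact 3 and a Schur complement, $V\succeq\frac m2I$ fails with probability at most $2e^{-cm}$. On that event, use the nuclear norm bound $0\le\widehat T-T'\le\|M^{1/2}(y-\bar y)\|/\sqrt m$. Since $M$ is independent of the batch from $Q$ and $\mathbb EM\preceq I$, Cauchy–Schwarz shows that this event also contributes $O(d/m^2)$.

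The observations from $P$ are handled symmetrically. Summing over all $2(m+1)$ observations in the Efron–Stein inequality gives $\operatorname{Var}\widehat T\lesssim d/m$. The last claim follows as in Theorem 2. ∎

## References

[BZ08] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 2008.

[CF20] M. J. Chong, D. Forsyth. Effectively unbiased FID and Inception Score and where to find them. *CVPR*, 2020.

[CLTZ26] Z. Chen, J. Li, K. Tian, Y. Zhu. Sample-optimal estimation of the Fréchet Inception Distance. arXiv:2610.07114.

[Dar64] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

[HRU+17] M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

[KNR21] J. Kudler-Flam, V. Narovlansky, S. Ryu. Distinguishing random and black hole microstates. arXiv:2108.00011.

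[Kol24] V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

[LKW19] G. H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. Preprint, 2019.

[MSS22] A. Marcus, D. Spielman, N. Srivastava. Finite free convolutions of polynomials. *Probab. Theory Related Fields*, 2022.

[Mui82] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[Odu26] L. Odunlami. Unbiased estimation of the Fréchet Inception Distance between Gaussian feature distributions. arXiv:2612.19971.

[Oli16] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[PPŻ16] Z. Puchała, Ł. Pawela, K. Życzkowski. Distinguishability of generic quantum states. arXiv:1507.05123.

[Que49] M. H. Quenouille. Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. B*, 1949.

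[TC19] M. Tiomoko, R. Couillet. Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions. arXiv:1903.03447.

[vdV65] H. R. van der Vaart. A note on Wilks' internal scatter. *Ann. Math. Statist.*, 1965.
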